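# SEPARATING LABEL SHIFT FROM AN UNKNOWN CHANGE OF SELECTION BIAS IN POSITIVE UNLABELED DATA

Claude

*Autonomous unpublished manuscript*

Two positive unlabeled (PU) samples come from populations that differ by label shift. Each is labeled with its own unknown selection bias, so a larger fraction of labeled objects may reflect either more positives or more intensive labeling. We prove that the two effects can be separated whenever the two propensity scores order the objects in the same way and a nondegeneracy condition holds. No functional form, separability or irreducibility is needed. The distribution of the positive class is identified without knowledge of any prior. The source prior then determines the target prior, both propensity scores and the Bayes classifier, and one further sample with the source label frequency identifies the source prior too. We also find the minimax error of estimating the target prior from samples of size $n$ and supervised fits of accuracy $\varepsilon\ge n^{-1/2}$. It is of order $\varepsilon$ in general, and of order $\varepsilon^2+n^{-1/2}$ when one propensity score is a smooth function of the other.

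**Keywords:** positive unlabeled learning, label shift, selection bias, propensity drift, identifiability, minimax rate.

## 1. Positive unlabeled model with label shift and propensity drift: An introduction

Suppose that the number of diagnoses of a disease grows between two periods. The disease may have become more common, or testing may have been extended to milder cases. In neither period are the diagnosed patients a representative sample of the ill, and nobody is confirmed to be healthy. We ask whether such data can tell the two explanations apart.

Let $X\in\mathbb R^p$ be the predictors, $Y\in\{-1,1\}$ the hidden class and $S\in\{0,1\}$ the labeling indicator, where $S=1$ implies $Y=1$. Write

$$\pi=P(Y=1),\qquad y(x)=P(Y=1|X=x),\qquad s(x)=P(S=1|X=x).$$

The propensity score is $e(x)=P(S=1|Y=1,X=x)$ and the label frequency is $c=P(S=1|Y=1)$. A tilde marks the same quantities in the target population. We assume that $\pi,\widetilde\pi\in(0,1)$ and

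$$P_{\widetilde X|\widetilde Y=i}=P_{X|Y=i},\qquad i=\pm1. \tag{1}$$

The data are independent iid samples of $(X,S)$ and $(\widetilde X,\widetilde S)$.

Mielniczuk and Wawrzeńczyk (2025) studied this scenario for $\widetilde e=e$ and known $\pi$, and left different propensity scores as an open problem. Their direct estimator of $\widetilde\pi$ converges to $\widetilde\pi\widetilde c/c$, so it reads any change of label frequency as a change of prevalence. We replace the equality $\widetilde e=e$ with two qualitative conditions.

**(A1) Order preservation.** For all $x,x'$,

$$(e(x)-e(x'))(\widetilde e(x)-\widetilde e(x'))\ge0.$$

**(A2) Nondegeneracy.** The law of $(\widetilde e(X)/e(X),\,y(X))$, restricted to the event $\{y(X)e(X)\widetilde e(X)>0\}$, is not concentrated on a Lebesgue null subset of $\mathbb R^2$.

Condition (A1) holds if $\widetilde e=\varphi(e)$ for an unknown nondecreasing $\varphi$. Examples are a change of intercept in a logit or probit model with an arbitrary severity score, repeated testing, and added random screening.

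Condition (A2) holds if, near a single point, $X$ has a positive density, the functions $y,e,\widetilde e$ are positive and $C^1$, and the gradients of $y$ and $\widetilde e/e$ are linearly independent. The classes may overlap everywhere, and some subpopulations of positives may never be labeled.

Earlier work on selection bias relies on known propensities (Coudray *et al.*, 2023), known propensity attributes (Bekker *et al.*, 2019), or parametric forms (Furmańczyk *et al.*, 2023; Liu *et al.*, 2025). Another line assumes separable classes or a link between $e$ and $y$ (Kato *et al.*, 2019; Gerych *et al.*, 2022). Condition (A1) imposes no such link.

The methods for shifted PU data of Hammoudeh and Lowd (2020), Nakajima and Sugiyama (2023) and Mielniczuk *et al.* (2026) start from an unbiased sample of source positives. Learning from unlabeled mixtures uses known priors (Lu *et al.*, 2019) or irreducibility and anchor conditions (Scott *et al.*, 2013; Roberts *et al.*, 2022). Zhu *et al.* (2023) and Li *et al.* (2026) identify a prior without irreducibility, but need unbiased positives together with side information or an additive structure. We make none of these assumptions.

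Our contributions are as follows: (i) we identify the model under (A1) and (A2), and extend the result to $K$ populations with an unknown selection index of dimension $K-1$; (ii) we construct estimators of $\widetilde\pi$ and of the Bayes rule which inherit the accuracy of ordinary supervised fits and are stable under violations of (A1); (iii) for smooth $\varphi$ we construct an estimator which can attain the parametric rate; (iv) we prove matching lower bounds for both estimators of $\widetilde\pi$.

## 2. Main theoretical results

Section 2.1 reduces the problem to one scalar and gives a geometric lemma. Section 2.2 contains the identification theorems.

### 2.1. General results

Put

$$\kappa=\frac{\widetilde\pi}{\pi},\qquad k=\frac{1-\widetilde\pi}{1-\pi},\qquad w=\frac{dP_{\widetilde X}}{dP_X},\qquad t=\widetilde s\,w.$$

The functions $s,t,w$ are determined by the observable distributions. Expectations of functions of $x$ are taken under $P_X$. The first lemma collects standard mixture identities (cf. Scott *et al.*, 2013) and rewrites the Bayes rule of Mielniczuk and Wawrzeńczyk (2025).

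**Lemma 1.**

*(i) We have $\kappa-k=(1-k)/\pi=(\widetilde\pi-\pi)/(\pi(1-\pi))$ and*

$$(w,s,t)=(k,0,0)+y\,(\kappa-k,\ e,\ \kappa\widetilde e). \tag{2}$$

*(ii) We have $\widetilde\pi=1-k(1-\pi)$. If $\widetilde\pi\ne\pi$, then*

$$P_{X|Y=1}=\frac{P_{\widetilde X}-kP_X}{1-k},\qquad y=\pi\,\frac{w-k}{1-k}.$$

*(iii) If $\widetilde\pi\ne\pi$, the Bayes rule assigns an unlabeled target object to the positive class when*

$$G:=2\widetilde\pi\,\frac{w-k}{1-k}-w-t>0. \tag{3}$$

*The rule using a function $\widehat G$ in place of $G$ has excess risk at most $\mathbb E|\widehat G-G|$.*

*Proof.* The two classes have $P_X$-densities $y/\pi$ and $(1-y)/(1-\pi)$. By (1), $w=\kappa y+k(1-y)$ and $t=\kappa\widetilde ey$, while $s=ey$. This gives (i) and (ii).

Unlabeled target positives have density $\kappa y-t$, and target negatives have density $w-\kappa y$. Their difference is $G$. The excess risk is the integral of $|G|$ over the set where the two rules differ, and there $|G|\le|\widehat G-G|$. ∎

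It remains to find $k$. By (2) and (A1), the observable points $(w,s,t)(x)$ lie on a cone over a curve, with vertex $(k,0,0)$. The vertex represents an object which is certainly negative. No such object need exist, but we show that a nondegenerate piece of the cone determines the vertex.

Call $\Gamma\subset(0,\infty)^K$ *thin* if it is covered by countably many Lipschitz images of subsets of $\mathbb R^{K-1}$. A *chain* is a subset of $(0,\infty)^2$ in which any two points are coordinatewise comparable. Every chain is thin, because its points are a Lipschitz function of the sum of their coordinates (Minty, 1962). Let $\rho(v)=(v_2/v_1,\dots,v_K/v_1)$.

**Lemma 2.** *Let $\Gamma,\Gamma'$ be thin, $\alpha\in\mathbb R$ and $\beta\ne0$. Then the following subset of $\mathbb R^K$ is Lebesgue null:*

$$\mathcal Z=\Big\{(\rho(v),y):\ v\in\Gamma,\ y>0,\ \alpha y+\beta\ne0,\ \frac{y}{|\alpha y+\beta|}\,v\in\Gamma'\Big\}.$$

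*Proof.* After extending the Lipschitz maps and enlarging the sets, we may assume that $\Gamma$ and $\Gamma'$ are countable unions of sets $\Phi(E)\subset(0,\infty)^K$, with $E\subset\mathbb R^{K-1}$ compact and $\Phi$ Lipschitz. Then $\mathcal Z$ is $\sigma$-compact, hence measurable.

Each map $\rho\circ\Phi$ is Lipschitz on $E$. The area formula (Evans and Gariepy, 2015, Section 3.3) gives

$$\int\#\{z\in E:\rho(\Phi(z))=r\}\,dr=\int_E|\det D(\rho\circ\Phi)|<\infty.$$

Thus for almost every $r$ the ray $\rho^{-1}(r)$ meets both $\Gamma$ and $\Gamma'$ in countable sets. For such $r$, the condition $(r,y)\in\mathcal Z$ leaves countably many values of $y/|\alpha y+\beta|$. Since $\beta\ne0$, each value comes from at most two values of $y$. Fubini's theorem ends the proof. ∎

### 2.2. Identification of the priors and of the Bayes rule

Let $X'$ be an independent copy of $X$. For a function $g$ and $\theta\in\mathbb R$, put

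$$\Delta_\theta g=g(X)(w(X')-\theta)-g(X')(w(X)-\theta),$$

and define the observable criterion

$$Q(\theta)=\mathbb E\max\{0,\,-\Delta_\theta s\cdot\Delta_\theta t\}.$$

It measures the discordance of the two propensity scores implied by the guess $k=\theta$. Estimation by concordance goes back to Han (1987).

**Theorem 1.** *Assume (A1) and (A2).*

*(i) The number $k$ is the only zero of $Q$. Hence every model which satisfies (A1) and has the same observable distributions has the same $k$.*

*(ii) If $\widetilde\pi\ne\pi$, then $P_{X|Y=1}$ is identified. If in addition $\pi$ is known, then $\widetilde\pi$, $P_{X|Y=-1}$ and the Bayes rule are identified, as are $e$ and $\widetilde e$ on $\{y>0\}$.*

*(iii) Let $\widetilde\pi\ne\pi$. Suppose that PU data are also observed from a label-shifted population with an unknown prior $\pi'\ne\pi$ and label frequency $c'=c$. Then $\pi$ is identified. If $\widetilde c=c$, the target population can play this role.*

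*(iv) Let $\widehat s,\widehat t,\widehat w$ be uniformly bounded estimators which converge in $L^1(P_X)$ in probability. Let $\widehat Q$ be the plug-in U-statistic for $Q$, computed from an independent source sample of growing size. Then any minimizer of $\widehat Q$ over a compact interval containing $k$ is consistent.*

*Proof.*

(i) By (2),

$$\Delta_ks\cdot\Delta_kt=\kappa(\kappa-k)^2y(X)^2y(X')^2\,(e(X)-e(X'))(\widetilde e(X)-\widetilde e(X'))\ge0.$$

So $Q(k)=0$ in every model satisfying (A1).

Suppose that $Q(\theta)=0$ for some $\theta\ne k$. Put $W=(s,t)/|w-\theta|$ and $A_\pm=\{st>0,\ \pm(w-\theta)>0\}$. If $X$ and $X'$ both lie in $A_+$, then $\Delta_\theta s\cdot\Delta_\theta t$ is a positive multiple of

$$(W_1(X)-W_1(X'))(W_2(X)-W_2(X')).$$

The support in $(0,\infty)^2$ of the law of $W$ on $A_+$ is therefore a chain. Indeed, small neighborhoods of two incomparable support points would make $Q(\theta)$ positive. The same holds on $A_-$.

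Let $\Gamma'$ be the union of these two chains, and let $\Gamma$ be the chain of values of $V=(e,\kappa\widetilde e)$ on $\{st>0\}$. By (2),

$$W=\frac{y}{|(\kappa-k)y+k-\theta|}\,V.$$

Lemma 2 shows that, almost surely on $A_+\cup A_-$, the pair $(\kappa\widetilde e/e,y)$ lies in a fixed null set. The remaining case $w=\theta$ allows at most one value of $y$. This contradicts (A2).

(ii) Apply Lemma 1, together with $e=s/y$ and $\widetilde e=t/(\kappa y)$.

(iii) The ratio $\kappa'=\pi'/\pi$ equals the observable ratio of the fractions of labeled objects. The marginal law of the predictors in the additional population is

$$k'P_X+(1-k')P_{X|Y=1},\qquad k'=\frac{1-\pi'}{1-\pi}.$$

Both components are identified. They are distinct because $y$ is not constant by (A2), so $k'$ is identified. Lemma 1(i) gives $\pi=(1-k')/(\kappa'-k')$.

(iv) On bounded sets, the integrand of $Q$ is Lipschitz in $\theta$ and in the values of $s,t,w$. Together with the law of large numbers for U-statistics, this gives $\sup_\theta|\widehat Q-Q|\to0$ in probability. The limit $Q$ is continuous and has a unique minimizer. ∎

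**Remark 1.** Neither assumption can be dropped, even when $\pi$ is known. Let $\widetilde\pi\ne\pi$, and let $y,e,\widetilde e$ take values in a compact subinterval of $(0,1)$. For $\theta$ near $k$, the formulas

$$\widetilde\pi_\theta=1-\theta(1-\pi),\quad y_\theta=\pi\frac{w-\theta}{1-\theta},\quad e_\theta=\frac{s}{y_\theta},\quad \widetilde e_\theta=\frac{\pi t}{\widetilde\pi_\theta y_\theta}$$

define a model with the same $\pi$ and the same observable distributions. Thus, with unrestricted propensities, $\widetilde\pi$ is identified in no such model.

These alternatives satisfy (A1) in two cases excluded by (A2). In the first, $e$ and $\widetilde e$ are $C^1$ functions of $y$ with positive derivatives on that subinterval. In the second, $\widetilde e/e$ is constant. The second case is visible from the observable ratio $t/s$, and it is resolved by assuming that the constant equals 1. Theorem 1 therefore complements the case $\widetilde e=e$.

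More populations allow more complex changes of the labeling mechanism. Consider $K\ge2$ label-shifted populations with priors $\pi_i$ and propensities $e_i$, the first being the source. Call the model *thin* if the values of $(e_1,\dots,e_K)$ with all coordinates positive form a thin set. This holds if $e_i(x)=\varphi_i(z(x))$ for an arbitrary unknown index $z:\mathbb R^p\to\mathbb R^{K-1}$ and unknown locally Lipschitz functions $\varphi_i$. No monotonicity is required.

**Theorem 2.** *In a thin model, suppose that the law of $(e_2/e_1,\dots,e_K/e_1,y)(X)$, restricted to $\{ye_1\cdots e_K>0\}$, is not concentrated on a Lebesgue null set. Then all ratios $k_i=(1-\pi_i)/(1-\pi_1)$ are identified among thin models.*

*Proof.* Let $\kappa_i=\pi_i/\pi_1$, and mark by primes another thin model with the same observable distributions. Suppose that $k_i'\ne k_i$ for some $i$. By (2),

$$k_i+(\kappa_i-k_i)y=k_i'+(\kappa_i'-k_i')y'.$$

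If $\kappa_i'=k_i'$, then also $\kappa_i=k_i$, since $y$ is not constant. Lemma 1(i) would then give $k_i=k_i'=1$. Hence $\kappa_i'\ne k_i'$, and $y'=\alpha y+\beta$ with $\beta\ne0$.

The labeled densities agree, so $(\kappa_j'e_j')_{j\le K}=(y/y')(\kappa_je_j)_{j\le K}$ almost surely on $\{ye_1\cdots e_K>0\}$. Both vectors lie in thin sets, and Lemma 2 contradicts the assumption. ∎

## 3. Estimation of $\widetilde\pi$ and empirical Bayes rules

### 3.1. General settings

Fix $B\ge4$ and a known region $U\subset\mathbb R^p$. Let $\mathcal M_0$ consist of the models (1) in which

- $\pi,\widetilde\pi\in[1/B,1-1/B]$, $|\widetilde\pi-\pi|\ge1/B$ and $P(X\in U)\ge1/B$;
- $y,e,\widetilde e\ge1/B$ on $U$;
- the law of $(\widetilde e/e,y)(X)$, restricted to $\{X\in U\}$, has a Lebesgue density bounded by $B$.

Let $\mathcal M_1\subset\mathcal M_0$ be the models satisfying (A1) on $U$. Let $\mathcal M_2\subset\mathcal M_1$ be those in which $\widetilde e=\varphi(e)$ on $U$, for an unknown nondecreasing $\varphi\in C^2[0,1]$ with $|\varphi'|,|\varphi''|\le B$. The propensities are unrestricted outside $U$.

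The functions $s$, $\widetilde s$ and $w$ can be learned from three fully supervised problems: predicting $S$, predicting $\widetilde S$, and predicting which sample an object comes from. We allow any method. We treat estimates obtained from separate data as fixed, and assume only that

$$\big\|\,|\widehat s-s|+|\widehat t-t|+|\widehat w-w|\,\big\|_{L^2(P_X)}\le\varepsilon. \tag{4}$$

In addition, we have $n$ observations from each population. This is the structure-agnostic framework of Balakrishnan *et al.* (2023).

Below, $C$ denotes positive constants depending only on $B$. Put $b=B^{-3}$. In $\mathcal M_0$ we have $s,t,w,k\le B$, $|1-k|\ge1/B$ and $1/B\le|\kappa-k|\le B$. On $U$ we also have $s,t,|w-k|\ge b$. By truncation we may assume that the estimates lie in $[0,B]$ and that $\widehat s,\widehat t\ge b$ on $U$.

### 3.2. The concordance estimator

For $\theta\in[0,B]$, define on $U$

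$$r=\log(t/s),\qquad z_\theta=\log(st)-2\log\max\{|w-\theta|,b\},$$

and let

$$T(\theta)=\inf_F\ \mathbb E\big[\,|r-F(z_\theta)|\,\mathbb I_U\big],$$

where $F$ ranges over 1-Lipschitz functions.

Up to additive constants, $r=\log\widetilde e-\log e$ and $z_k=\log\widetilde e+\log e$. In $\mathcal M_1$ we therefore have $|r(x)-r(x')|\le|z_k(x)-z_k(x')|$, so $T(k)=0$. In general, $T(k)$ measures the departure from (A1).

**Lemma 3.** *In $\mathcal M_0$, for all $\theta\in[0,B]$,*

$$|\theta-k|\le C\,(T(\theta)+T(k)).$$

*Proof.* Let $\theta\ne k$. We have $z_\theta-z_k=\chi(w)$, where

$$\chi(w)=2\log|w-k|-2\log\max\{|w-\theta|,b\}.$$

On $U$, the values of $w$ lie in a subinterval of $[0,B]$ on one side of $k$. The points $\theta\pm b$ cut it into at most three pieces. On each piece, $\chi'$ equals either $2/(w-k)$ or $2(k-\theta)/((w-k)(w-\theta))$. It has constant sign there, and $|\chi'|\ge2|\theta-k|/B^2$. So the preimage under $\chi$ of an interval of length $\ell$ has measure at most $C\ell/|\theta-k|$.

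Take any $\delta>4B\max\{T(\theta),T(k)\}$. It suffices to show that $|\theta-k|\le C\delta$, so we may assume $\delta\le1$. By Markov's inequality, there are 1-Lipschitz functions $F_k,F_\theta$ such that the set

$$A=U\cap\{|r-F_k(z_k)|\le\delta,\ |r-F_\theta(z_\theta)|\le\delta\}$$

has probability at least $1/(2B)$.

Cover the ranges of $z_k$ and $z_\theta$ by a grid of mesh $\delta$ with at most $C/\delta$ points. Let $\nu_\theta(u)$ be the number of grid points $\zeta$ with $|u-F_\theta(\zeta)|\le2\delta$, and define $\nu_k$ likewise. Then $\int\nu_\theta\le C$ and $\int\nu_k\le C$.

On $A\cap\{r=u\}$, the value $\chi(w)$ is within $2\delta$ of one of at most $\nu_k(u)\nu_\theta(u)$ differences of grid points. Hence $w$ belongs to a set of measure at most

$$\min\Big\{B,\ \frac{C\nu_k(u)\nu_\theta(u)\delta}{|\theta-k|}\Big\}\le C\sqrt{\frac{\nu_k(u)\nu_\theta(u)\delta}{|\theta-k|}}.$$

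The pair $(r,w)$ has density at most $C$ on $U$. Integrating over $u$ and using the Cauchy–Schwarz inequality, we obtain $1/(2B)\le C\sqrt{\delta/|\theta-k|}$. ∎

Define $\widehat T$ by substituting $\widehat s,\widehat t,\widehat w$ and averaging over the source sample. Each value $\widehat T(\theta)$ is computed by a linear program. Let $\widehat k_1$ minimize $\widehat T$ over a grid of mesh $n^{-1/2}$ in $[0,B]$.

**Theorem 3.** *For every model in $\mathcal M_0$, there is a random variable $Z\ge0$ with $\mathbb EZ^2\le C/n$ such that*

$$|\widehat k_1-k|\le C\,(\varepsilon+Z+T(k)). \tag{5}$$

*If $\pi$ is known, the same bound holds for the error of $\widehat{\widetilde\pi}=1-\widehat k_1(1-\pi)$ and for the excess risk of the plug-in version of (3). In $\mathcal M_1$, all three expected errors are at most $C(\varepsilon+n^{-1/2})$.*

*Proof.* In $T$ and $\widehat T$ we may restrict $F$ to 1-Lipschitz maps of $[-C,C]$ into itself. The functions $|\widehat r-F(\widehat z_\theta)|\mathbb I_U$ are then uniformly bounded and Lipschitz in $\theta$. Their class has sup-norm entropy at most $C/\delta$ at scale $\delta\le1$. Dudley's bound and the bounded differences inequality (Wainwright, 2019, Chapters 2 and 5) show that the largest deviation $Z_0$ of their sample means from their expectations satisfies $\mathbb EZ_0^2\le C/n$.

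Removing the hats changes each expectation by at most $C\varepsilon$. Therefore $\sup_\theta|\widehat T-T|\le Z_0+C\varepsilon$. Since $T$ is Lipschitz,

$$T(\widehat k_1)\le T(k)+2Z_0+C(\varepsilon+n^{-1/2}).$$

Lemma 3 gives (5) with $Z=Z_0+n^{-1/2}$, and the bound for $\widetilde\pi$ follows.

If $|\widehat k_1-k|\le1/(2B)$, then $\mathbb E|\widehat G-G|\le C(\varepsilon+|\widehat k_1-k|)$, and Lemma 1(iii) applies. Otherwise the excess risk is at most $1\le2B|\widehat k_1-k|$. ∎

### 3.3. The determinant estimator

In $\mathcal M_2$, the error $\varepsilon$ can be squared. Put $\mu=w-k$ and $a=s/\mu=e/(\kappa-k)$. On $U$,

$$s=\mu a,\qquad t=\mu\psi(a),\qquad B^{-2}\le|a|\le B,$$

where $\psi$ is a rescaled version of $\varphi$. Extend $\psi$ so that $|\psi|,|\psi'|,|\psi''|\le C$ on $[-B-1,B+1]$.

On a narrow stratum of values of $a$, the functions $w-k$, $s$ and $t$ are linearly dependent up to second order. A determinant then eliminates the unknown local coefficients. The use of an estimated selection index for such an elimination is due to Ahn and Powell (1993), and sample splitting with second-order remainders is familiar from Chernozhukov *et al.* (2018).

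Split each sample into three equal parts. As this affects only constants, we denote their size by $n$. Let $h=C_0(\varepsilon+n^{-1/4})$. The constants $C_0,C_1\ge1$ depend only on $B$ and are fixed in the proof.

**First part.** Compute $\widehat k_1$. Put $\widehat\mu=\widehat w-\widehat k_1$, and let $\widehat a$ be $\widehat s/\widehat\mu$ truncated to $[-B,B]$, with $\widehat a=B$ if $\widehat\mu=0$. For integers $j$, put $u_j=jh$ and

$$A_j=U\cap\{u_j\le\widehat a<u_j+h\},\qquad v_j=\frac{\mathbb I_{A_j}}{h}\Big(1,\ \widehat\mu,\ \widehat\mu\,\frac{\widehat a-u_j}{h}\Big)^{\!\top}.$$

Only the intervals meeting $[-B,B]$ are used. Write $[g]_j=\mathbb E[gv_j]\in\mathbb R^3$ and

$$D_j=\det([1]_j,[s]_j,[t]_j),\qquad N_j=\det([w]_j,[s]_j,[t]_j).$$

The vectors $[1]_j,[s]_j,[w]_j,[t]_j$ are estimated without bias by the sample means of $v_j(X)$, $Sv_j(X)$, $v_j(\widetilde X)$ and $\widetilde Sv_j(\widetilde X)$, respectively. One prime marks estimates from the second part, and two primes mark those from the third.

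**Second part.** Select stratum $j$ if

$$|[1]_j'|\le C_1,\qquad \big|[s]_j'-u_j([w]_j'-\widehat k_1[1]_j')\big|\le C_1h.$$

Put $\alpha_j=\operatorname{sign}D_j'$ for the selected strata and $\alpha_j=0$ for the others.

**Third part.** Let

$$\widehat k_2=\frac{\sum_j\alpha_jN_j''}{\sum_j\alpha_jD_j''},$$

truncated to $[0,B]$ and set to 0 if the denominator vanishes.

**Theorem 4.** *For every model in $\mathcal M_2$,*

$$\mathbb E|\widehat k_2-k|\le C\,(\varepsilon^2+n^{-1/2}).$$

*If $\pi$ is known, the same bound holds for the estimator $1-\widehat k_2(1-\pi)$ of $\widetilde\pi$.*

*Proof.* We may assume that $h$ is below a small constant, chosen last, since otherwise the claim is trivial. Then $n$ is large and there are at most $C/h$ strata.

By Theorem 3, $|\widehat k_1-k|\le Ch/C_0$ outside an event of probability $Cn^{-1/2}$. We condition on a first part for which this holds. On $U$, the error $\Xi=|\widehat a-a|+|\widehat\mu-\mu|$ is at most $C(|\widehat s-s|+|\widehat\mu-\mu|)$. Hence

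$$\mathbb E[\Xi^2\mathbb I_U]\le Ch^2/C_0^2, \tag{6}$$

with $C$ independent of $C_0$.

*Step 1: Taylor expansion.* Define

$$M_j=[\mu]_j,\qquad H_j=[\mu(a-u_j)]_j,$$

$$R_j=\big[\mu\{\psi(a)-\psi(u_j)-\psi'(u_j)(a-u_j)\}\big]_j.$$

Then

$$[s]_j=u_jM_j+H_j,\qquad [t]_j=\psi(u_j)M_j+\psi'(u_j)H_j+R_j. \tag{7}$$

With $\tau_j=u_j\psi'(u_j)-\psi(u_j)$, multilinearity gives

$$N_j-kD_j=\det(M_j,H_j,R_j), \tag{8}$$

$$D_j=\tau_j\det([1]_j,M_j,H_j)+\det([1]_j,[s]_j,R_j). \tag{9}$$

Since $|a-u_j|\le h+\Xi$ on $A_j$, (6) implies

$$\sum_j|R_j|\le\frac Ch\sum_j\mathbb E[(a-u_j)^2\mathbb I_{A_j}]\le Ch. \tag{10}$$

*Step 2: many determinants are large.* Let $q_j=P(X\in A_j)$. Call $j$ *good* if

$$q_j\ge c_1h,\qquad \mathbb E(\Xi^2|A_j)\le\delta^2h^2.$$

Choose $c_1>0$ so that the strata violating the first condition have total mass at most $1/(4B)$. The constant $\delta\le1/2$ is fixed below. By (6), we can then choose $C_0$ so that the strata violating the second condition also have mass at most $1/(4B)$. The good strata thus have mass at least $1/(2B)$.

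On $U$, the ratio $\widetilde e/e$ is a Lipschitz function of $a$. Applying the density assumption to rectangles shows that $(a,\mu)$ has density at most $C$ on $U$. At least three quarters of the mass of a good stratum satisfy $|a-u_j|\le2h$. Hence $q_j\le Ch$, and there are at least $1/(Ch)$ good strata. For each of them,

$$|[1]_j|,\ |M_j|,\ |[s]_j|\le C,\qquad |H_j|\le Ch,\qquad |R_j|\le Ch^2. \tag{11}$$

Fix a good $j$. Where $|a-u_j|\le2h$, we have

$$t/s=\psi'(u_j)-\tau_j/a+O(h^2).$$

These values fill an interval of length at most $C(|\tau_j|h+h^2)$. Since $t/s$ has bounded density on $U$, we get $c_1h\le C(|\tau_j|h+h^2)$. For small $h$ this yields $|\tau_j|\ge1/C$.

Next, put $V=(1,\mu,\mu(a-u_j)/h)^\top$ and $\widehat V=hv_j$. The matrix with columns $[1]_j,M_j,H_j/h$ equals

$$(q_j/h)\,\mathbb E(\widehat VV^\top|A_j).$$

We have $\mathbb E(|V|^2|A_j)\le C$ and $\mathbb E(|\widehat V-V|^2|A_j)\le C\delta^2$. Moreover, $(V_2,V_3)$ has conditional density at most $C$, because $q_j\ge c_1h$ and $|\mu|\ge b$.

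With conditional probability at least $3/4$, the pair $(V_2,V_3)$ lies in a disc of radius $C$. For any unit vector $\lambda$, the part of that disc where $|\lambda^\top V|\le\eta$ has area at most $C\eta$. For a small constant $\eta$, it follows that $P(|\lambda^\top V|>\eta\,|A_j)\ge1/2$. All eigenvalues of $\mathbb E(VV^\top|A_j)$ are therefore at least $1/C$.

These constants do not depend on $\delta$ or $C_0$. Fix $\delta$ so small that $\det\mathbb E(\widehat VV^\top|A_j)\ge1/C$. By (9) and (11),

$$|D_j|\ge h/C\quad\text{for every good }j. \tag{12}$$

*Step 3: the denominator.* We have $|v_j|\le C/h$ and $P(\widetilde X\in A_j)\le Bq_j$. By Bernstein's inequality and a union bound, with probability at least $1-1/n$, for all $j$ and $g\in\{1,s,w,t\}$,

$$|[g]_j'-[g]_j|\le\frac Ch\Big(\sqrt{\frac{q_j\log n}{n}}+\frac{\log n}{n}\Big)\le hn^{-1/9}\big(1+\sqrt{q_j/h}\big). \tag{13}$$

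The last inequality uses $h\ge n^{-1/4}$. Condition on a second part satisfying (13). By (11), every good stratum is selected if $C_1$ is large enough.

The first coordinate of $[1]_j$ is $q_j/h$. Hence (13) and the selection rule show that every selected stratum satisfies

$$q_j\le Ch,\qquad |H_j|\le Ch,\qquad |D_j'-D_j|\le Chn^{-1/9}. \tag{14}$$

In particular, $\alpha_jD_j\ge|D_j|-Chn^{-1/9}$ for these strata. Summing and using (12) gives $\sum_j\alpha_jD_j\ge1/C$. Bound (13) applies equally to the third part. Thus, with probability at least $1-1/n$,

$$\sum_j\alpha_jD_j''\ge1/C. \tag{15}$$

*Step 4: the numerator.* Let $\xi_j^g=[g]_j''-[g]_j$ for $g\in\{1,s,w,t\}$, and let $\xi_j^\mu=\xi_j^w-k\xi_j^1$. Then

$$\sum_j\alpha_j(N_j''-kD_j'')=\sum_j\alpha_j\det\big(M_j+\xi_j^\mu,\ [s]_j+\xi_j^s,\ [t]_j+\xi_j^t\big).$$

Expand the determinants. By (8), (10) and (14), the terms without noise have total absolute value at most $Ch^2$.

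A term linear in the noise is the scalar product of a noise vector with the cross product of two of $M_j,[s]_j,[t]_j$. By (7), (10) and (14), each such cross product has norm at most $Ch$. The strata are disjoint and $|v_j|\le C/h$. The sum of the linear terms therefore consists of centered sample means, one for each population, of variables bounded by $C$. Its expected absolute value is at most $Cn^{-1/2}$.

For selected strata, $\mathbb E|\xi_j^g|^4\le C(nh)^{-2}$. By Hölder's inequality, the terms with two or three noise vectors contribute at most $Ch^{-1}(nh)^{-1}\le Cn^{-1/2}$ in expectation.

Dividing by (15) and adding the contributions of the exceptional events, we obtain $\mathbb E|\widehat k_2-k|\le C(h^2+n^{-1/2})$. ∎

**Remark 2.** The prior $\widetilde\pi$ is thus estimated at rate $n^{-1/2}$ whenever the supervised fits have error $o_P(n^{-1/4})$. For instance, this is achievable when $X$ has a density bounded above and below on a cube and $s,\widetilde s,w$ have Hölder smoothness greater than $p/2$ (Stone, 1982). The rate is the one obtained by Mielniczuk and Wawrzeńczyk (2025) for $\widetilde e=e$.

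## 4. Optimality of the estimators

Neither rate can be improved without information about $s,t,w$ beyond (4) and the model class.

**Theorem 5.** *Let $p=3$, $U=[0,1]^3$ and $\pi=1/2$, and let $B$ exceed an absolute constant. For each $i\in\{1,2\}$ there is a fixed triple $(\widehat s,\widehat t,\widehat w)$ such that, for all $n$ and $n^{-1/2}\le\varepsilon\le1$,*

$$\inf_{\widehat k}\ \sup\ \mathbb E|\widehat k-k|\ \ge\ \frac1C\,(\varepsilon^i+n^{-1/2}).$$

*The supremum is over the models in $\mathcal M_i$ which satisfy (4). The bound also holds for $\widetilde\pi$, and it remains true if (4) is required in the sup-norm.*

*Proof.* Let $X$ be uniform on the cube, and put

$$u=(1+x_1)/4,\qquad w=3/4+x_2/2,\qquad k=1/2-\delta,$$

where $\delta\ge0$ is small. Given a function $a$ with values in $[1/5,11/20]$ and one of the increasing functions $\psi$ below, set

$$y=\frac{w-k}{2(1-k)},\qquad e=2(1-k)a,\qquad \widetilde e=\frac{2(1-k)}{2-k}\,\psi(a).$$

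This is a model with $\pi=1/2$, $\widetilde\pi=1-k/2$, $s=(w-k)a$ and $t=(w-k)\psi(a)$.

In all our constructions, $a$ has a bounded conditional density given $x_2$, and $\psi(a)/a$ is monotone with slope bounded away from zero. The models therefore belong to $\mathcal M_1$ for large $B$.

The *null model* has $\delta=0$, $a=u$ and $\psi=\psi_0$, specified below. We take its functions $s,t,w$ as the fixed triple.

*Hiding a change of $k$.* For $\delta>0$, let

$$\lambda=\frac{w-1/2}{w-k}\in[1-4\delta,1].$$

Suppose that $\psi$ and a function $a(x_1,x_2,v)$ satisfy

$$\int_0^1a\,dv=\lambda u,\qquad \int_0^1\psi(a)\,dv=\lambda\psi_0(u). \tag{16}$$

For a large integer $L$, substitute for $v$ the fractional part of $Lx_3+\omega_{\lfloor Lx_3\rfloor}$, where the $\omega_j$ are independent and uniform on $[0,1]$. For every fixed $\omega$, this variable is uniform and independent of $(x_1,x_2)$. So each $\omega$ defines a model of the above form.

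The laws of $X$ and $\widetilde X$ are the same in all these models. With probability at least $1-2n^2/L$, the $2n$ observations have distinct values of $\lfloor Lx_3\rfloor$. Given such predictors, averaging over $\omega$ makes the labeling indicators independent. By (16), their success probabilities are exactly those of the null model.

For large $L$, the mixture is therefore within total variation distance $1/2$ of the null. Le Cam's method gives a minimax error of at least $\delta/4$. All the models are within sup-norm distance

$$C\,(\delta+\sup|a-u|+\sup|\psi-\psi_0|) \tag{17}$$

of the fixed triple.

*The class $\mathcal M_2$.* Take $\psi(a)=\psi_0(a)=a^2$ and

$$a=u\big(\lambda\pm\sqrt{\lambda(1-\lambda)}\big),$$

with the plus sign for $v<1/2$. Then (16) holds. Given $x_2$ and $v$, the variable $a$ is linear in $u$ with slope close to 1, so its conditional density is bounded. Quantity (17) is at most $C\sqrt\delta$, which allows $\delta=\varepsilon^2/C$.

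To obtain the term $n^{-1/2}$, compare the null with the model having $a=u$, $\psi=\psi_0$ and $\delta=n^{-1/2}/C$. This model satisfies (4). The labeling probabilities are bounded away from 0 and 1 and change by $O(\delta)$. The Kullback–Leibler divergence between the samples is $O(n\delta^2)$, and Le Cam's method applies again.

*The class $\mathcal M_1$.* Let $\ell=48\delta$, and let $g$ be the symmetric triangular wave of period $\ell$ with range $[-1,1]$. Its mean is 0, its mean square is $1/3$, and its slopes are $\pm4/\ell$. Take

$$\psi_0(a)=a+\tfrac12,\qquad \psi(a)=a+\tfrac12+\tfrac\ell8\,g(a).$$

The slopes of $\psi$ are $1/2$ and $3/2$. For small $\delta$ we have $a\psi'(a)-\psi(a)\le-1/5$ almost everywhere on $[1/5,11/20]$, so $\psi(a)/a$ is monotone as required.

Let $\Lambda$ be the triangular density on $[-\ell,\ell]$. It satisfies

$$\sum_j\Lambda(x+j\ell)=1/\ell,\qquad \sum_j(x+j\ell)\Lambda(x+j\ell)=0.$$

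Put $\beta=-12(1-\lambda)/\ell\in[-1,0]$. The two identities show that

$$a\mapsto\Lambda(a-\lambda u)\,(1+\beta g(a))$$

is a probability density with mean $\lambda u$, under which $g$ has mean $\beta/3$. Let $a(x_1,x_2,\cdot)$ be its quantile function. The mean of $\psi(a)$ is

$$\lambda u+\tfrac12+\tfrac{\ell\beta}{24}=\lambda\psi_0(u),$$

so (16) holds. The conditional density of $a$ given $x_2$ is at most $8/\lambda$. Quantity (17) is at most $C\delta$, which allows $\delta=\varepsilon/C$. Since $\varepsilon\ge n^{-1/2}$, the proof is complete. ∎

## 5. Summary

Under label shift, a nondegenerate order-preserving change of the labeling mechanism reveals the distribution of all positives, including those that are never labeled. It thereby separates a change of prevalence from a change of labeling. With the source prior, or with one more shifted sample having the source label frequency, the whole model is identified.

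Estimation reduces to three supervised problems followed by a one-dimensional search. The structure-agnostic minimax error for the target prior is of order $\varepsilon$ under order preservation alone, and of order $\varepsilon^2+n^{-1/2}$ under smooth drift. We have not studied the numerical performance of the estimators. Their semiparametric efficiency and the rates for a vanishing label shift remain open.
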